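\documentclass[a4paper,10pt]{article}

\usepackage{times}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\numberwithin{equation}{section}

\begin{document}
\title{Residuals of iteration schemes for monotone operators in Hilbert spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We construct a random convex functional on an infinite dimensional separable Hilbert space. It is G\^ateaux differentiable everywhere, it has a unique minimum point, and its gradient maps the space onto the closed unit ball. Yet every measurable scheme which examines it on one finite dimensional subspace at a time meets, with probability one, only gradients of norm one. Thus zeros of everywhere defined maximal monotone operators can be approximated in norm, but the residual cannot in general be reduced, even for single valued operators. For such operators without zeros we determine the positive nondecreasing functions $g$ for which all these schemes can be forced to have $|Ax|\ge g(|x|)$. The condition is $g(t)=O(t)$ for monotone operators and $\int_1^\infty g(t)t^{-2}dt<\infty$ for gradients of convex functionals.
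\end{abstract}
\bigskip

\section{Introduction}

In this note we ask whether an equation $Ax=0$ with a monotone operator can be solved approximately in the sense of making the residual $|Ax|$ small. Nevanlinna [9] gave a scheme whose iterates $x_n$ converge strongly to a zero of any everywhere defined maximal monotone operator that has one. When there is no zero, the iterates escape to infinity and the scheme computes the smallest element $a^0$ of $\overline{R(A)}$. For a multivalued operator one cannot expect small residuals, as the sign function shows. For a single valued operator with a zero, however, $Ax_n$ tends weakly to zero, and it is natural to look for a better scheme for which this convergence is strong too.

We show that there is none. In our example $A$ is the gradient of a convex functional, and with probability one the residual stays forever at its largest possible value. This holds for randomized schemes, and it holds even if the scheme may solve finite dimensional problems exactly. For operators without zeros the residuals can be forced to grow with $|x_n|$, although $a^0=0$. We find the possible rates of growth exactly, and they differ for monotone operators and for gradients. The matching upper bounds are attained at suitable multiples of Nevanlinna's iterates.

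The scheme of [9] builds on a method of Perov and Yurgelas [10] and removes the boundedness or continuity assumed in [8]. If $A$ is continuous in norm, our difficulty does not arise; in particular it does not arise for single valued maximal monotone operators in finite dimensions. Lower bounds for smooth problems, such as those of Nemirovsky and Yudin [7] and the asymptotic bounds in Hilbert spaces of Hinder and Jiang [6], concern the speed of convergence. The impossibility result for stationary points in [12] concerns functions that are not differentiable, and stationary points of stochastic convex problems in $\mathbb R^d$ are studied in [1]. It is classical that G\^ateaux and Fr\'echet differentiability of convex functionals differ in infinite dimensions, see [2]. This shows that \emph{some} convergent sequences have large residuals. The point here is that an everywhere differentiable example defeats \emph{every} scheme for all time.

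Three ideas are borrowed. Smoothing a functional by making its conjugate strictly convex is standard. The resisting oracle comes from [7], and lower bounds by reduction to guessing a random string are developed in [3].

\bigskip
\section{Iteration schemes and the example}

Let $H$ be a real, separable, infinite dimensional Hilbert space. All operators below are defined in the whole of $H$. Such a monotone operator is locally bounded [11]. If it is single valued, then it is maximal exactly when it is continuous from the norm topology to the weak topology; for this and for the basic facts on subdifferentials see [4].

We use the following from [9, Sections 2 and 3]. For a maximal monotone $A$ with $D(A)=H$, Nevanlinna's scheme has the form
\begin{equation}
x_{n+1}=x_n-\lambda_n(y_n+\theta_nx_n),\qquad y_n\in Ax_n,
\end{equation}
where $\lambda_n,\theta_n>0$ are computed from an element of $A0$ and from $x_i,y_i$, $i\le n$. If $p_n$ denotes the solution of $\theta_np_n+Ap_n\ni0$, then
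\begin{equation}
\theta_n\to0\quad\text{and}\quad |x_n-p_n|\to0 .
\end{equation}
If $A$ has zeros, $x_n$ converges strongly to the one of least norm. Otherwise $|x_n|\to\infty$ and $-\theta_nx_n\to a^0$.

We next say what a scheme in general may do. Let $Z$ be the set of sequences $\zeta=(\zeta_1,\zeta_2,\dots)$ of signs $\pm1$, with the measure that makes the signs independent and fair. A \emph{random problem} is a family $\{A_\zeta\}_{\zeta\in Z}$ of single valued maximal monotone operators with domain $H$, such that $(\zeta,x)\mapsto A_\zeta x$ is Borel. If the operators are given as gradients of convex functionals $f_\zeta$, these belong to the data. We say that $\zeta$ and $\zeta'$ \emph{agree on} $V\subset H$ if $A_\zeta=A_{\zeta'}$ on $V$ and, in the case of gradients, also $f_\zeta=f_{\zeta'}$ on $V$.

A \emph{scheme} for the problem is a sequence of measurable maps $x_n:\Omega\times Z\to H$, $n\ge0$. Here $\Omega$ is a probability space carrying the scheme's own random choices, and $\Omega\times Z$ has the product measure. We put
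$$
V_n=\operatorname{span}\{x_0,\dots,x_n\}
$$
and require that $x_0$ does not depend on $\zeta$ and that
\begin{equation}
x_{n+1}(\omega,\zeta')=x_{n+1}(\omega,\zeta)\quad\text{whenever $\zeta$ and $\zeta'$ agree on }V_n(\omega,\zeta).
\end{equation}
So the scheme knows the family, it may use the data on the whole of $V_n$, and it may place $x_{n+1}$ anywhere in $H$. Any Borel rule based on finitely many evaluations is included, in particular (2.1). So are exact line searches, and Galerkin and minimal residual methods on adaptively chosen subspaces, as long as their choices are measurable.

We now construct the example. Fix an orthonormal basis, write $y(k)$ for the $k$th coordinate of $y$, and let $P_k$ be the projection onto the first $k$ coordinates, with $P_0=0$. Let $B$ be the closed unit ball.

\smallskip
{\bf Step 1} Split the positive integers into infinitely many infinite sets $I_1,I_2,\dots$. Take a smooth $\beta:\mathbb R\to[0,1]$ with $\beta(s)=0$ for $s\le1$ and $\beta(s)=1$ for $s\ge2$, and put
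\begin{equation}
b_k(y)=\beta\big(j(1-|P_{k-1}y|^2)\big)\qquad\text{for }k\in I_j .
\end{equation}
Let $M_k\ge1$ bound the norms of the first and second derivatives of $b_k$ on $H$.

\smallskip
{\bf Step 2} Set $\tau_0=1$, $\tau_k=\tau_{k-1}/(80M_k^2)$ and
\begin{equation}
\phi_\zeta(y)=\sum_{k\ge1}\tau_k\big(y(k)^2+4\zeta_k\,b_k(y)\,y(k)\big).
\end{equation}

\smallskip
{\bf Step 3} Define
\begin{equation}
f_\zeta(x)=\sup_{y\in B}\,\{(x,y)-\phi_\zeta(y)\},\qquad A_\zeta=\partial f_\zeta .
\end{equation}

\bigskip
{\bf Theorem 1}\ {\it The family {\rm(2.6)} is a random problem with the following properties.

{\rm(a)} Each $f_\zeta$ is convex and everywhere G\^ateaux differentiable, $R(A_\zeta)=B$, and $A_\zeta$ has exactly one zero. The function $x\mapsto(A_\zeta x,h)$ is uniformly continuous for every $h\in H$, and $A_\zeta$ is locally Lipschitz outside a compact set which does not depend on $\zeta$.

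{\rm(b)} For every scheme, with probability one,
\begin{equation}
|A_\zeta x|=1\qquad\text{for all }x\in\bigcup_{n\ge0}V_n .
\end{equation}

{\rm(c)} For a deterministic scheme, even if it is not measurable, {\rm(2.7)} holds for at least one $\zeta$.}

\bigskip
The other two theorems deal with operators that have no zeros.

\bigskip
{\bf Theorem 2}\ {\it Let $g:[0,\infty)\to(0,\infty)$ be nondecreasing.

{\rm(a)} If $g(t)=O(t)$ as $t\to\infty$, there is a random problem $\{T_\zeta\}$ such that each $T_\zeta$ has no zero, $\inf_z|T_\zeta z|=0$, and for every scheme, with probability one,
\begin{equation}
|T_\zeta z|\ge g(|z|)\qquad\text{for all }z\in\bigcup_{n\ge0}V_n .
\end{equation}

{\rm(b)} If $\sum_{m\ge1}g(m)/m^2<\infty$, there is such a problem consisting of gradients of convex functionals.

{\rm(c)} If $g$ is bounded, there is such a problem consisting of gradients of convex functionals that are bounded below.}

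\bigskip
For unbounded $g$ it follows that, almost surely, the residuals tend to infinity whenever the iterates do. To state the converse, write $\|Ax\|=\sup\{|y|:y\in Ax\}$.

\bigskip
{\bf Theorem 3}\ {\it Let $A$ be maximal monotone, possibly multivalued, with $D(A)=H$ and without zeros. Let $x_n$ be Nevanlinna's iterates and, for large $n$, put $u_n=x_n/|x_n|$ and $N_n=\lfloor|x_n|/4\rfloor$. There is a constant $C$ such that for all large $n$ the following hold.

{\rm(a)} $\|A(mu_n)\|\le Cm$ for $m=1,\dots,N_n$.

{\rm(b)} If $A=\partial f$, then $\sum_{m=1}^{N_n}\|A(mu_n)\|/m^2\le C$.

{\rm(c)} If $A=\partial f$ and $f$ is bounded below, then $\|A(mu_n)\|\le C$ for $m=1,\dots,N_n$.}

\bigskip
The points $mu_n$ lie in $V_n$, and $N_n\to\infty$. Hence an inequality $\|Ax\|\ge cg(|x|)$ on $\bigcup V_n$, with any $c>0$, implies the corresponding condition on $g$ in Theorem 2. All three conditions are therefore necessary as well as sufficient.

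\bigskip
\section{Proof of Theorem 1}

The proof compares two amounts of information. A point with residual less than one displays all the signs $\zeta_k$ of some class $I_j$. On the other hand, a finite dimensional subspace containing no such point reveals only finitely many signs of each class.

We begin with (a), and omit the index $\zeta$ when it is fixed. The choice of $\tau_k$ gives
\begin{equation}
\sum_{k>i}\tau_kM_k^2=\frac1{80}\sum_{k\ge i}\tau_k\le\frac{\tau_i}{40}\qquad(i\ge0).
\end{equation}
Thus the series (2.5) and its first two derivatives converge uniformly on bounded sets, and $|\phi|\le1/8$ on $B$. Since $b_k$ depends only on $P_{k-1}y$, the second derivative of the $k$th term at $y\in B$ in a direction $h$ is at least
\begin{align*}
&\tau_k\big(2h(k)^2-8M_k|h(k)|\,|P_{k-1}h|-4M_k|P_{k-1}h|^2\big)\\
&\qquad\ge\tau_k\big(h(k)^2-20M_k^2|P_{k-1}h|^2\big).
\end{align*}
Summing and using (3.1) we get
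\begin{equation}
(\phi''(y)h,h)\ge\frac12\sum_k\tau_kh(k)^2\qquad(y\in B),
\end{equation}
so $\phi$ is strictly convex on $B$. The $i$th coordinate of $\nabla\phi(y)$ is
$$
\partial_i\phi(y)=2\tau_iy(i)+4\tau_i\zeta_ib_i(y)+4\sum_{k>i}\tau_k\zeta_ky(k)\,\partial_ib_k(y),
$$
and (3.1) yields
\begin{equation}
|\partial_i\phi(y)-4\tau_i\zeta_ib_i(y)|\le3\tau_i\qquad(y\in B).
\end{equation}
In particular $\nabla\phi(B)$ lies in the compact set $K=\{x:|x(k)|\le7\tau_k\text{ for all }k\}$, whose points have norm at most $1/5$.

The supremum in (2.6) is attained at exactly one point, by weak compactness and strict convexity. As $f$ is the conjugate of the lower semicontinuous convex function which equals $\phi$ on $B$ and $+\infty$ elsewhere, this point is the only element of $\partial f(x)$. Since $f$ is Lipschitz, it is G\^ateaux differentiable. The optimality condition says that $y=Ax$ if and only if
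\begin{equation}
y\in B,\qquad x=\nabla\phi(y)+\mu y\quad\text{for some }\mu\ge0\text{ with }\mu(1-|y|)=0 .
\end{equation}
Hence $R(A)=B$, and $p=\nabla\phi(0)$ is the only zero. For later use we note that
\begin{equation}
f(x)\ge f(p)=0\qquad\text{and}\qquad f(x)\ge|x|-1 .
\end{equation}

Let $y=Ax$ and $y'=Ax'$, with multipliers $\mu,\mu'$. If $|y|=1$, then $(y,y-y')\ge\frac12|y-y'|^2$. So (3.2) and (3.4) give
\begin{equation}
(x-x',y-y')\ge\frac12\sum_k\tau_k\big(y(k)-y'(k)\big)^2+\frac{\mu+\mu'}2\,|y-y'|^2 .
\end{equation}
The left side is at most $2|x-x'|$, so every coordinate of $A$ is uniformly continuous. Since $A$ is bounded, so is $(Ax,h)$ for every $h$. Further, $\mu=|x-\nabla\phi(y)|\ge\operatorname{dist}(x,K)$, and (3.6) shows that $A$ is locally Lipschitz outside $K$. Finally $f_\zeta(x)$ is continuous in $(\zeta,x)$. The coordinates of $A_\zeta x$ are limits of its difference quotients, so $A_\zeta x$ is Borel in $(\zeta,x)$. Thus we have a random problem, and (a) is proved.

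We turn to the two statements made at the beginning. Call a set of indices \emph{thin} if it meets every $I_j$ in a finite set.

\bigskip
{\bf Lemma 1}\ {\it If $|A_\zeta x|<1$, then there is a $j$ such that $\zeta_kx(k)>0$ for all $k\in I_j$.}

\bigskip
Indeed, let $y=A_\zeta x$ and choose $j$ with $j(1-|y|^2)\ge2$. Then $b_k(y)=1$ for all $k\in I_j$. By (3.4) we have $x=\nabla\phi_\zeta(y)$, and (3.3) gives $\zeta_kx(k)\ge\tau_k$ for these $k$.

\bigskip
{\bf Lemma 2}\ {\it Let $V$ be a finite dimensional subspace on which $|A_\zeta x|=1$. There is a thin set $J$ such that every $\zeta'$ with $\zeta'_k=\zeta_k$ for $k\in J$ agrees with $\zeta$ on $V$.}

\bigskip
To see this we first show that $A_\zeta(V)$ is relatively compact. Let $w_m\in V$. After passing to a subsequence, either $w_m\to w\in V$, or $|w_m|\to\infty$ and $w_m/|w_m|$ converges. In the first case $A_\zeta w_m$ tends weakly to $A_\zeta w$. All these vectors have norm one, so the convergence is strong. In the second case (3.4) gives $|w_m-\mu_mA_\zeta w_m|\le1/5$. Then $\mu_m/|w_m|\to1$ and $A_\zeta w_m-w_m/|w_m|\to0$, so again $A_\zeta w_m$ converges.

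It follows that $|P_ky|\to1$ uniformly for $y\in A_\zeta(V)$. Hence the set
$$
J=\bigcup_j\{k\in I_j:\ j(1-|P_{k-1}y|^2)\ge1\text{ for some }y\in A_\zeta(V)\}
$$
is thin. For $k\notin J$ both $b_k$ and $\nabla b_k$ vanish on $A_\zeta(V)$. If $\zeta'=\zeta$ on $J$, we therefore have $\phi_{\zeta'}=\phi_\zeta$ and $\nabla\phi_{\zeta'}=\nabla\phi_\zeta$ on $A_\zeta(V)$. For $x\in V$ the criterion (3.4) gives $A_{\zeta'}x=A_\zeta x$, and then (2.6) gives $f_{\zeta'}(x)=f_\zeta(x)$. This proves Lemma 2.

\bigskip
We also need the fact that $m$ hyperplanes cut $\mathbb R^d$ into at most $\sum_{i\le d}\binom mi\le(m+1)^d$ open regions [5]. Say that a subspace $V$ \emph{matches} $\zeta$ on a set $I$ of indices if for every finite $F\subset I$ some $x\in V$ has $\zeta_kx(k)>0$ for all $k\in F$. On a set of $m$ indices, a subspace of dimension $d$ matches at most $(m+1)^d$ of the $2^m$ sign patterns. Letting $m\to\infty$, we see that a fixed finite dimensional subspace matches $\zeta$ on $I_j$ with probability zero.

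We now prove (b). Let $G_{n,j}\subset\Omega\times Z$ be the event that $V_n$ matches $\zeta$ on $I_j$. It is measurable, since it is enough to test rational combinations of $x_0,\dots,x_n$. Put $G_n=\bigcup_jG_{n,j}$ and $G_{-1}=\emptyset$. Outside $G_n$ we have $|A_\zeta x|=1$ on $V_n$, by Lemma 1. So it suffices to show that each $G_{n,j}\setminus G_{n-1}$ has probability zero. For $n=0$ this holds because $V_0$ does not depend on $\zeta$.

Let $n\ge1$. Fix $\omega$ and all the signs outside $I_j$, and let the signs in $I_j$ vary. Suppose that $(\omega,\zeta)\notin G_{n-1}$. Lemma 2 applies to $V_{n-1}(\omega,\zeta)$. It gives a finite set $F\subset I_j$ such that every $\zeta'$ which differs from $\zeta$ only in $I_j\setminus F$ agrees with $\zeta$ on $V_{n-1}(\omega,\zeta)$. By (2.3) all these $\zeta'$ lead to the same $x_0,\dots,x_n$. Thus $V_n(\omega,\zeta)$ is determined by $F$ and the signs on $F$, and consequently $V_n$ takes only countably many values on this section of the complement of $G_{n-1}$. Each of these subspaces matches only a null set of sign patterns on $I_j$. The section of $G_{n,j}\setminus G_{n-1}$ is therefore null, and Fubini's theorem gives (b).

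For (c) we prescribe the signs on increasing thin sets $J_n$, in such a way that all $\zeta$ with the prescribed signs on $J_n$ lead to the same $V_n$. Start with $J_0=\emptyset$. Given $J_n$, we can prescribe in every $I_j\setminus J_n$ finitely many signs which $V_n$ does not match, because $(m+1)^{n+1}<2^m$ for large $m$. Take any $\zeta$ with all the signs prescribed so far. By Lemma 1, $|A_\zeta x|=1$ on $V_n$. Prescribe in addition the signs of this $\zeta$ on the set $J$ of Lemma 2, and let $J_{n+1}$ be the set of all indices now used. It is thin. Every $\zeta'$ with these signs agrees with $\zeta$ on $V_n$, so it has residual one on $V_n$ and leads to the same $V_{n+1}$. Any sequence having the prescribed signs on $\bigcup J_n$ satisfies (2.7). This completes the proof.

\bigskip
{\bf Remark 1}\ Strong monotonicity does not help. Lemma 1 shows that $|A_\zeta0|=1$, so $A_\zeta+\theta I$ has residual one at the origin. Wherever $|A_\zeta x|=1$ we have, for $0<\theta\le1$,
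$$
|A_\zeta x+\theta x|\ge1+\theta(x,A_\zeta x)\ge1+\theta(p,A_\zeta x)\ge1-\theta/5 .
$$
The scheme of [9] decides when to lower $\theta$ by means of a recursively computed error bound. The simpler bound $|Ax+\theta x|/\theta$ cannot take its place, whatever inner iteration is used.

\smallskip
{\bf Remark 2}\ One may measure the residual by $|SAx|$, with a bounded linear $S:H\to H$. If $S$ is compact and $A$ is single valued and has a zero, then $SAx_n\to0$ for Nevanlinna's iterates, since $Ax_n$ tends weakly to zero. If $S$ is not compact, it is bounded below on some infinite dimensional closed subspace $E$. Construct $f_\zeta$ in $E$ and compose it with the orthogonal projection onto $E$. The projections of the points of a scheme form a scheme in $E$, so $|SAx_n|$ almost surely stays away from zero. Thus the residual can always be driven to zero in this sense if and only if $S$ is compact.

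\bigskip
\section{Proof of Theorem 2}

We work in $H\oplus\mathbb R$, which is isometric to $H$, and write $z=(x,t)$ and $t_\pm=\max\{\pm t,0\}$. Let $f=f_\zeta$ and $A=A_\zeta$ be as in Theorem 1. By (3.5),
\begin{equation}
|z|\le f(x)+|t|+1 .
\end{equation}
In each of the three cases the new data at $(x,t)$ will be fixed continuous functions of $t$, $f(x)$ and $Ax$. Hence the $H$-components of a scheme for the new problem form a scheme for (2.6). By Theorem 1 it is enough to prove that $|Tz|\ge g(|z|)$ whenever $|Ax|=1$. Below, $c>0$ is a large constant depending only on $g$.

For (c) take the functional $c(f(x)+e^{-t})$ with $c\ge\sup g$. It is positive. Its gradient never vanishes, tends to zero along $(p,t)$ as $t\to\infty$, and has norm at least $c$ where $|Ax|=1$.

For (a) we use the augmented Lagrangian of the constraint $f\le0$. Put $\ell=(t+f(x))_+$ and $\psi(t)=1/(1+t_+)$, and define
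\begin{equation}
T(x,t)=c\,\big(\ell Ax,\ t-\ell-\psi(t)\big).
\end{equation}
Let $\Delta$ denote the difference between the values at two points $(x,t)$ and $(x',t')$. Convexity of $f$ and $\ell,\ell'\ge0$ give $(\ell Ax-\ell'Ax',x-x')\ge\Delta\ell\,\Delta f$. The definition of $\ell$ gives $\Delta\ell\,(\Delta t+\Delta f)\ge(\Delta\ell)^2$. As $\psi$ is nonincreasing,
$$
c^{-1}(\Delta T,\Delta z)\ge\Delta\ell\,\Delta f+(\Delta t)^2-\Delta\ell\,\Delta t\ge(\Delta\ell-\Delta t)^2\ge0 .
$$
So $T$ is monotone. It is continuous from the norm to the weak topology, hence maximal. Its last component equals
$$
-c\,\big(\max\{f(x),t_-\}+\psi(t)\big)<0,
$$
so there is no zero, while $T(p,t)=(0,-c\psi(t))\to0$ as $t\to\infty$. If $|Ax|=1$, the first component has norm at least $ct_+$. Since $t_++\psi(t)\ge1$, we obtain from (4.1)
$$
|Tz|\ge c\max\{f(x),|t|,1/2\}\ge\frac c6\,(1+|z|),
$$
and this is at least $g(|z|)$ for large $c$.

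For (b) put $s_k=g(2^{k+3})$, $k\ge0$. As $g$ is nondecreasing, the assumption gives $\sum2^{-k}s_k<\infty$. In particular we can choose $c$ with $g(3m)\le cm$ for all real $m\ge1$. We can also choose positive numbers $d_k\to\infty$ with $\sum2^{-k}d_ks_k<\infty$. Let $\chi$ be a convex $C^1$ function on $\mathbb R$ with $\chi=0$ on $(-\infty,-1]$ and $\chi'=1$ on $[0,\infty)$, and set
\begin{equation}
\Gamma(a,t)=c\,(a+a^2+t_-^2)+\sum_{k\ge0}s_k\Big(\chi\big(a+d_k(2^{-k}t-1)\big)-2^{-k}d_kt\Big).
\end{equation}
On a bounded set only finitely many of the terms with $\chi$ are nonzero. Hence $\Gamma$ is convex and $C^1$. Writing $\chi_k'=\chi'(a+d_k(2^{-k}t-1))\in[0,1]$, we have
$$
\Gamma_a=c(1+2a)+\sum_ks_k\chi'_k,\qquad
\Gamma_t=-2ct_--\sum_k2^{-k}d_ks_k(1-\chi'_k).
$$
Since $\Gamma$ is increasing in $a$ for $a\ge0$, the functional $\Gamma(f(x),t)$ is convex. It is continuous and has the G\^ateaux gradient $T(x,t)=(\Gamma_aAx,\Gamma_t)$, with the derivatives taken at $(f(x),t)$. We have $\Gamma_t<0$ everywhere, because $\chi'_k=0$ for large $k$. So $T$ has no zero. By dominated convergence $T(p,t)=(0,\Gamma_t(0,t))\to0$ as $t\to\infty$.

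Finally let $|Ax|=1$ and $m=\max\{f(x),|t|,1\}$, so that $|z|\le3m$. If $m=t$, choose $k\ge0$ with $2^k\le t<2^{k+1}$. Then $\chi_k'=1$, and $|Tz|\ge\Gamma_a\ge s_k\ge g(3m)$. Otherwise $m$ is one of $f(x)$, $t_-$ and $1$, and the formulas for $\Gamma_a$ and $\Gamma_t$ give $|Tz|\ge cm\ge g(3m)$. In both cases $|Tz|\ge g(|z|)$.

\bigskip
\section{Proof of Theorem 3}

By local boundedness there are $0<r\le1$ and $M$ such that $\|A\xi\|\le M$ for $|\xi|\le2r$. Put $q_n=-\theta_np_n\in Ap_n$. For $\eta\in A0$ monotonicity gives $(q_n-\eta,p_n)\ge0$, and hence $|q_n|\le M$. By (2.2) we may take $n$ so large that $|x_n-p_n|\le r$ and $N_n\ge1$.

Let $x=sx_n$ with $0\le s\le1/2$, and let $|w|\le r/2$. Then
$$
x+w=sp_n+(1-s)\xi,\qquad\text{where}\quad\xi=\frac{w+s(x_n-p_n)}{1-s},\quad|\xi|\le2r .
$$
For $y\in Ax$ and $\eta\in A\xi$ we get by monotonicity
\begin{align*}
(y,w)&=s(y,p_n-x)+(1-s)(y,\xi-x)\\
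&\le s(q_n,p_n-x)+(1-s)(\eta,\xi-x)\le M(2|x|+3r),
\end{align*}
because $s|p_n-x|\le|x|+r$ and $|\xi-x|\le|x|+2r$. Thus $\|Ax\|\le2M(2|x|+3r)/r$, which proves (a).

Now let $A=\partial f$, and normalize $f(0)=0$. Then $f(\xi)\le M|\xi|$ for $|\xi|\le2r$, and $f(x)\ge-M|x|$ for all $x$. For any $x$, any $y\in Ax$ and $|w|\le r$, convexity gives
$$
(y,w)\le f(x+w)-f(x)\le\tfrac12f(2x)+\tfrac12f(2w)-f(x).
$$
Therefore
\begin{equation}
r\|Ax\|\le\tfrac12f(2x)-f(x)+Mr .
\end{equation}
Moreover $f(p_n)\le(q_n,p_n)\le0$, so that $f(x_n/2)\le\frac12f(p_n)+\frac12f(x_n-p_n)\le M$. By convexity
\begin{equation}
f(mu_n)\le M\qquad\text{for }0\le m\le2N_n .
\end{equation}
If $f$ is bounded below, (5.1) and (5.2) give (c).

For (b) put $\kappa_m=f(mu_n)/m$. This sequence is nondecreasing, with $\kappa_1\ge-M$ and $\kappa_{2N_n}\le M$. By (5.1),
$$
r\sum_{m=1}^{N_n}\frac{\|A(mu_n)\|}{m^2}\le\sum_{m=1}^{N_n}\frac{\kappa_{2m}-\kappa_m}{m}+2Mr .
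$$
Write $\kappa_{2m}-\kappa_m$ as the sum of the increments $\kappa_{i+1}-\kappa_i$, $m\le i\le2m-1$. A given increment occurs only for $(i+1)/2\le m\le i$. There are at most $(i+1)/2$ such $m$, and each has $1/m\le2/(i+1)$, so its total weight is at most one. The sum on the right is therefore at most $\kappa_{2N_n}-\kappa_1\le2M$, and (b) follows.

\bigskip
\bigskip

{\bf References}

\bigskip

[1] F. Areces, J. Duchi and M. Sommers: Finding a stationary point of a stochastic convex problem. arXiv:2607.06883 (2026)

\smallskip

[2] J.M. Borwein and M. Fabian: On convex functions having points of Gateaux differentiability which are not points of Fr\'echet differentiability. Canad. J. Math. {\bf 45}, 1121--1134 (1993)

\smallskip

[3] G. Braun, C. Guzm\'an and S. Pokutta: Lower bounds on the oracle complexity of nonsmooth convex optimization via information theory. IEEE Trans. Inform. Theory {\bf 63}, 4709--4724 (2017)

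\smallskip

[4] H. Brezis: Op\'erateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert. Math. Studies {\bf 5}, North-Holland, 1973

\smallskip

[5] R.C. Buck: Partition of space. Amer. Math. Monthly {\bf 50}, 541--544 (1943)

\smallskip

[6] O. Hinder and Y. Jiang: Asymptotic lower bounds for continuous optimization. arXiv:2609.34303 (2026)

\smallskip

[7] A.S. Nemirovsky and D.B. Yudin: Problem Complexity and Method Efficiency in Optimization. Wiley, 1983

\smallskip

[8] O. Nevanlinna: Global iteration schemes for monotone operators. Nonlinear Anal. {\bf 3}, 505--514 (1979)

\smallskip

[9] O. Nevanlinna: An iteration scheme for monotone operators in Hilbert spaces. Preprint No 22, Department of Mathematics, University of Oulu (1978); on arXiv with a postscript, December 2021

\smallskip

[10] A.I. Perov and V.V. Yurgelas: On the convergence of an iterative process. Zh. Vychisl. Mat. Mat. Fiz. {\bf 17}, 859--870 (1977)

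\smallskip

[11] R.T. Rockafellar: Local boundedness of nonlinear, monotone operators. Michigan Math. J. {\bf 16}, 397--407 (1969)

\smallskip

[12] J. Zhang, H. Lin, S. Jegelka, S. Sra and A. Jadbabaie: Complexity of finding stationary points of nonconvex nonsmooth functions. Proc. 37th International Conference on Machine Learning, PMLR {\bf 119} (2020)

\end{document}
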